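\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Parameter recovery in wide and shallow neural networks with geometric output weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how accurately the input-output map of a wide and shallow network determines its hidden parameters when the output weights are fixed and proportional to $\alpha^{|i|}$. For $\tanh$ units without biases, an output error $\epsilon$ leaves a worst case Wasserstein error in the parameters of exact order $(\log(1/\epsilon))^{-\gamma}$, where $\gamma=\pi/(2\arctan(2\pi/\log(1/\alpha)))$, in every dimension. The proof rests on a sharp moment comparison theorem for measures with geometrically decaying weights. It also gives the minimax rate for learning the parameters, which convexified least squares attains, and the minimax rate for Gaussian mixtures with such weights.
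\end{abstract}

\section{Introduction}

Borkar and Pandit \cite{BP} study a shallow network whose $i$th unit enters the output with a fixed weight proportional to $\alpha^{|i|}$. They consider the convexification that occurs when the width tends to infinity and then $\alpha\uparrow1$, and its effect on the minimizers. Here we keep $\alpha$ fixed and ask the inverse question. If a network nearly reproduces the input-output map of a true network of this kind, how close must its parameters be to the true ones?

All but $O(\log(1/\epsilon))$ units together contribute less than $\epsilon$, so one might expect the network to behave almost like one of fixed width. It does not. We show that an output error $\epsilon$ leaves a worst case parameter error of exact order $(\log(1/\epsilon))^{-\gamma}$, where
\begin{equation}
\gamma=\gamma(\alpha):=\frac{\pi}{2\arctan\big(2\pi/\log(1/\alpha)\big)}. \label{gamma}
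\end{equation}
This exponent decreases from $\infty$ to $1$ as $\alpha$ increases from $0$ to $1$. The lower bound uses two networks with exactly the prescribed weights. The upper bound allows the fitted network to be any mixture of units, so convexifying the model costs only a constant factor.

Identifiability and stable recovery for $\tanh$ networks of fixed size are studied in, e.g., \cite{Bioli,Grohs,Vlacic}. The work closest to ours is on mixture models. The first $k$ moments determine an arbitrary probability measure on an interval up to a Wasserstein error of order $1/k$ \cite{Kong}. For Gaussian mixtures and $n$ samples, the minimax rate is $n^{-1/(4m-2)}$ with $m$ components \cite{Heinrich,Wu}, and $\log\log n/\log n$ with an arbitrary mixing measure on an interval \cite{Wu}; see also \cite{Nguyen} for infinite mixtures. As far as we know, the rates for arbitrary measures were also the best available for geometrically decaying weights. For such weights we replace them by $k^{-\gamma}$ and $(\log\log n/\log n)^\gamma$, and prove that both are sharp. No separation of the atoms is assumed.

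The methods come from function theory. That rapid decay of weights forces uniqueness is classical for Wolff--Denjoy series, see \cite{Sibilev}. Our upper bound combines the length-area method for multivalent functions \cite{Hayman} with Moser's logarithmic test function \cite{Moser}. Our lower bound adapts the idea of MacLane and Vinberg of prescribing the data of a real polynomial through a comb domain, surveyed in \cite{EY}. Prescribing the residues of the reciprocal of a polynomial, which is what our construction amounts to, also occurs in the classification of polynomial vector fields \cite{Branner}.

Section II fixes the notation. Section III bounds the logarithmic potential of the difference of two measures with nearly equal moments. Section IV proves the moment comparison theorem and deduces the result for networks. Section V treats learning from noisy samples, and Section VI comments on the scope of the results.

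\section{Notation}

The following conventions are in force throughout.

\begin{enumerate}
\item Fix $\alpha\in(0,1)$ and let
$$\ell:=\tfrac12\log(1/\alpha),\quad \tau:=\pi/\ell,\quad \rho:=1/\gamma .$$
Thus $0<\rho<1$ and $\tan(\pi\rho/2)=\tau$.

\item For $1\le N\le\infty$, the kernel of \cite{BP} is
$$K^\alpha_N(i):=C_N(\alpha)\alpha^{|i|},\quad i\in\mathbb Z,\ |i|\le N,$$
normalized to have sum $1$. Note that $\frac{1-\alpha}{1+\alpha}\le C_N(\alpha)\le1$.

\item For a compact $E\subset\R^p$, $\cP(E)$ is the set of probability measures on $E$. A network with parameters $\beta_i\in E$ is identified with the measure $\sum_{i}K^\alpha_N(i)\delta_{\beta_i}$, and $\cM_N(E)$ is the set of these measures. Its closed convex hull is $\cP(E)$.

\item $\cG(E)$ is the set of $\mu\in\cP(E)$ that can be written as
\begin{equation}
\mu=\sum_{j\ge0}\lambda_j\delta_{a_j},\qquad 0\le\lambda_j\le e^{-\ell j}. \label{geom}
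\end{equation}
Listing the units in the order $0,1,-1,2,-2,\dots$ shows that $\cM_N(E)\subset\cG(E)$.

\item Parameter error is measured by the Wasserstein distance $W_1(\mu,\nu):=\sup\int h\,d(\mu-\nu)$, the supremum being over $1$-Lipschitz $h$. It does not depend on how the units are labelled. We write $\sigma:=\mu-\nu$. On the real line, $W_1(\mu,\nu)=\|S\|_1$, where $S(x):=\sigma((x,\infty))$.

\item $\BB$ is the closed unit ball of $\R^p$. For an integer $k\ge1$, we call $\mu,\nu\in\cP(\BB)$ \textit{$k$-close} if the moments
$$M_j(u):=\int(u\cdot\beta)^j\,d\sigma(\beta)$$
satisfy $|M_j(u)|\le e^{-k}$ for all $1\le j\le k$ and $|u|=1$.

\item The units are $f_\beta(x):=\tanh(\beta\cdot x)$, $\beta\in D$. Here $D\subset\R^p$ is compact and convex, has more than one point, and does not contain $0$. The last condition removes the symmetry $f_{-\beta}=-f_\beta$. By rescaling, we take $D\subset\BB$. The input-output map of $\nu\in\cP(D)$ is $f_\nu:=\int f_\beta\,d\nu(\beta)$.

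\item The input $X\in\R^p$ is bounded, and its law dominates a positive multiple of Lebesgue measure on some cube $[-r,r]^p$. We write $\|f\|^2:=E[f(X)^2]$.

\item $\HH$ is the open upper half-plane. The positive constants $c,C$ may change from line to line. They depend only on $\alpha$ and $p$ and, in statements about $f_\beta$, on $D$ and the law of $X$. They never depend on $N$.
\end{enumerate}

We shall use two standard consequences of the area theorem \cite[Ch.~2]{Duren}.

\medskip

\begin{theorem}\label{area} If $\xi+\sum_{n\ge1}b_n\xi^{-n}$ is univalent in $|\xi|>1$, then $|b_n|\le1$ for all $n$, and every value it omits has modulus at most $2$.
\end{theorem}

\section{Logarithmic potentials of geometric mixtures}

In this section, $\mu\in\cG([-1,1])$ and $\nu\in\cP([-1,1])$. Using the principal branch, define for $z\in\HH$
\begin{equation}
\zeta(z):=\int\log(z-x)\,d\sigma(x)=\int\frac{S(x)}{x-z}\,dx. \label{zeta}
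\end{equation}
Then $\im\zeta$ is the Poisson integral of $\pi S$, and $\zeta$ takes values in the strip $\Sigma:=\{|\im w|<\pi\}$. For $|z|>1$,
\begin{equation}
\zeta(z)=-\sum_{j\ge1}\frac{1}{jz^j}\int x^j\,d\sigma(x). \label{series}
\end{equation}

The map $w\mapsto\tanh(w/4)$ takes $\Sigma$ conformally onto the unit disc. Let $G(w):=-\log|\tanh(w/4)|$. The Schwarz lemma and direct differentiation give, on $\Sigma$,
\begin{equation}
\begin{split}
G(w)&\ge\log^+(1/|w|),\\
|\nabla G(w)|&=\frac1{2|\sinh(w/2)|}\le\frac2{|w|}.
\end{split}\label{green}
\end{equation}
The decay of the weights limits how often $\zeta$ can take a small value. This yields an energy bound.

\medskip

\begin{lemma}\label{energy} Suppose that \eqref{geom} is a finite sum with distinct $a_j$, and that $\nu$ has finite support disjoint from that of $\mu$. For $k,t\ge1$, let $U:=1+\min(G\circ\zeta,k)/t$. Then
$$\int_\HH|\nabla\log U|^2\le2\tau\log(1+k/t)+C.$$
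\end{lemma}

\medskip

\noindent\textit{Proof} Let $I_j$ be the interval, of length $\pi\lambda_j$, over which $\pi S$ jumps at $a_j$. Let $n(w)$ be the number of solutions of $\zeta(z)=w$ in $\HH$. We claim that
\begin{equation}
n(w)\le\#\{j:\im w\in I_j\} \label{valence}
\end{equation}
whenever $\im w$ is not one of the finitely many values of $\pi S$, which include $0$.

Consider the boundary of a large half-disc from which small half-discs about the atoms of $\sigma$ have been removed. We count the crossings of its image under $\zeta$ with the ray $w-[0,\infty)$. The straight parts give none, since $\im\zeta=\pi S$ there. Nor does the large arc, whose image is near $0$. Near an atom $a$, $\zeta(z)-\sigma(\{a\})\log(z-a)$ is analytic. Hence the small arc about an atom of $\nu$ is mapped far to the right of $w$. The small arc about $a_j$ is mapped far to the left of $w$, and along it $\im\zeta$ runs strictly monotonically through $I_j$. So there is exactly one crossing for each $j$ with $\im w\in I_j$, and \eqref{valence} follows from the argument principle.

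Put $\Psi:=\log(1+\min(G,k)/t)$. By a change of variables,
$$\int_\HH|\nabla\log U|^2=\int_\Sigma n\,|\nabla\Psi|^2\le\sum_j\int_{\im w\in I_j}|\nabla\Psi|^2 .$$
Split the $j$th integral at $|w|=e^{-\ell j}$. On the inner part, $G\ge\ell j$ by \eqref{green}. By conformal invariance of the Dirichlet integral, this part is at most $2\pi\int_0^k\mathbf 1_{\{s\ge\ell j\}}(t+s)^{-2}ds$. Thus the inner parts add up to at most
$$2\pi\int_0^k\frac{1+s/\ell}{(t+s)^2}\,ds\le2\pi+2\tau\log(1+k/t).$$
Cover the outer part by the annuli $e^{-\ell(m+1)}<|w|\le e^{-\ell m}$, for integers $m<j$. Such an annulus meets $\{\im w\in I_j\}$ in area at most $2\pi e^{-\ell(j+m)}$. On it, $|\nabla\Psi|\le2e^{\ell(m+1)}/(1+\ell m^+)$ by \eqref{green}. So the outer parts add up to at most
$$C\sum_{j\ge0}\ \sum_{m<j}\frac{e^{-\ell(j-m)}}{(1+\ell m^+)^2},$$
which is finite. \hfill$\Box$

\medskip

A positive harmonic function on $\HH$ can grow linearly. The next lemma shows that the energy bound lowers the possible order of growth from $1$ to $\rho$.

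\medskip

\begin{lemma}\label{growth} Let $U:\HH\to[1,T]$ be superharmonic and locally Lipschitz, with $U(\ii)\le2$ and $U(z)=T$ for $|z|\ge R$, where $R\ge e^2$. If
$$\int_\HH|\nabla\log U|^2\le2\tau\log T+E_0,$$
then $T\le C'R^\rho$, where $C'$ depends only on $\alpha$ and $E_0$.
\end{lemma}

\medskip

\noindent\textit{Proof} We use the conformal coordinates $z=\ii e^{s+\ii\theta}$, $|\theta|<\pi/2$. Put $\psi:=\log U$, $L:=\log R$ and $Q:=[1,L]\times(-\frac\pi2,\frac\pi2)$.

For $1\le s\le2$, the harmonic measure at $\ii$ of the half-disc of radius $e^s$ has density at least $c\cos\theta$ on the circular arc. Since $U$ is positive and superharmonic, $\int U(s,\theta)\cos\theta\,d\theta\le C$. As $0\le\psi\le U\cos\theta-\log\cos\theta$, we get
\begin{equation}
0\le\int\psi(s,\theta)\,d\theta\le C,\qquad1\le s\le2. \label{inner}
\end{equation}

Define
$$g(\theta):=\frac{\cos\rho\theta}{\cos(\pi\rho/2)}\ge1,\qquad J:=\int_{-\pi/2}^{\pi/2}g^2 .$$
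We have $g''=-\rho^2g$, $g(\pm\frac\pi2)=1$ and $g'(\pm\frac\pi2)=\mp\rho\tau$. Integration by parts gives
\begin{equation}
0<\int_{-\pi/2}^{\pi/2}(\rho^2g^2+g'^2)=2\rho(\rho J-\tau). \label{gint}
\end{equation}
Let $q:=1+\min(1,(s-1)^+)(g-1)$. Then $q^2-1$ is nonnegative and vanishes for $s\le1$ and for $|\theta|=\pi/2$. Test the inequality $-\Delta U\ge0$ against $(q^2-1-\eta)^+/U$, cut off in the region $s>L$ where $\nabla U=0$, and let $\eta\downarrow0$. This gives
$$\int_Q(q^2-1)|\nabla\psi|^2\le\int_Q2q\nabla q\cdot\nabla\psi .$$
Using also $|V|^2\ge2\rho qV_1-\rho^2q^2$ for $V\in\R^2$, we obtain
\begin{align*}
\int_Q|\nabla\psi|^2&\ge\int_Q\big(|q\nabla\psi-\nabla q|^2-|\nabla q|^2\big)\\
&\ge2\rho\int_Qq^2\psi_s-\int_Q\big(2\rho qq_s+\rho^2q^2+|\nabla q|^2\big).
\end{align*}
Note that $q=g$ for $s\ge2$. Integration by parts in $s$ and \eqref{inner} give $\int_Qq^2\psi_s\ge J\log T-C$. By \eqref{gint}, the last integral is at most $2\rho(\rho J-\tau)L+C$. Comparing with the hypothesis,
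$$2(\rho J-\tau)(\log T-\rho L)\le E_0+C.$$
Since $\rho J>\tau$ by \eqref{gint}, the lemma follows. \hfill$\Box$

\medskip

\begin{corollary}\label{decay} If $\mu\in\cG([-1,1])$ and $\nu\in\cP([-1,1])$ are $k$-close, then for $x\in\R$ and $0<y\le1$,
$$|\im\zeta(x+\ii y)|\le C\exp(-cky^\rho).$$
\end{corollary}

\medskip

\noindent\textit{Proof} By \eqref{series}, for $|z|\ge4$,
\begin{equation}
|\zeta(z)|\le\tfrac13e^{-k}+\tfrac23\,4^{-k}<e^{-k}. \label{far}
\end{equation}
So we may take $|x|\le4$. We can approximate $(\mu,\nu)$ weakly by pairs as in Lemma \ref{energy}: add the tail of the weights to $\lambda_0$, discretize $\nu$ and perturb the atoms. The potentials converge pointwise on $\HH$ and uniformly on $|z|\ge4$. Hence it suffices to treat such a pair, assuming only that $|\zeta|\le e^{-k}$ on $|z|\ge4$.

If $\zeta(x+\ii y)\ne0$, let $t:=1+G(\zeta(x+\ii y))$ and let $U$ be as in Lemma \ref{energy}. The function $z\mapsto U(x+yz)$ satisfies the hypotheses of Lemma \ref{growth} with $T=1+k/t$ and $R=8/y$. Therefore $t\ge cky^\rho$. Finally, $|\im w|\le Ce^{-G(w)}$ on $\Sigma$. \hfill$\Box$

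\section{Main result}

We need three more lemmas. The first turns pointwise bounds into $L^1$ bounds. For a probability density $\chi$ on $\R^p$, write $\chi_y:=y^{-p}\chi(\cdot/y)$.

\medskip

\begin{lemma}\label{Lone} Let $\mu\in\cG(\BB)$ and $\nu\in\cP(\BB)$. If $\chi_y*\sigma\le\eta y^{-p}$ everywhere, then $\|\chi_y*\sigma\|_1\le C\eta^{1/3}\int\chi^{2/3}$.
\end{lemma}

\medskip

\noindent\textit{Proof} The function $\chi_y*\sigma$ has integral $0$ and is at most $\chi_y*\mu$. Hence
\begin{align*}
\|\chi_y*\sigma\|_1=2\int(\chi_y*\sigma)^+&\le2\sum_j\int\min(\lambda_j\chi,\eta)\\
&\le2\eta^{1/3}\sum_j\lambda_j^{2/3}\int\chi^{2/3},
\end{align*}
and the last sum is bounded by \eqref{geom}. \hfill$\Box$

\medskip

The second places atoms of prescribed sizes so that many moments vanish.

\medskip

\begin{lemma}\label{comb} Let $m\ge1$, $b>0$, $s_0=s_{m+1}=0$, and $s_j\ge be^{-\ell|j-m/2|}$ for $1\le j\le m$. There are points $1\ge x_0>\dots>x_m\ge-1$ such that
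$$\sigma:=\sum_{j=0}^m(-1)^{j+1}(s_j+s_{j+1})\delta_{x_j}$$
annihilates all polynomials of degree less than $m$ and satisfies $\|S\|_1\ge cb\,m^{-\gamma}$.
\end{lemma}

\medskip

\noindent\textit{Proof} Consider the simply connected domain
$$\Omega:=\{t+\ii\theta:0<\theta<m\pi,\ e^{-t}|\sin\theta|<\pi s_{\lceil\theta/\pi\rceil}\}.$$
Its boundary consists of the lines $\theta=0$ and $\theta=m\pi$ and, for $1\le j\le m$, the curves
$$\Gamma_j:\quad e^{-t}|\sin\theta|=\pi s_j,\quad(j-1)\pi<\theta<j\pi .$$
It has one end on the right, and $m+1$ ends on the left along the lines $\theta=j\pi$. Let $\varphi:\HH\to\Omega$ be a conformal map taking $\infty$ to the right end. By the boundary correspondence for conformal maps \cite[Ch.~2]{Pommerenke}, the left ends come from points $x_0>\dots>x_m$. The map $\varphi$ extends continuously to the rest of $\R$. It takes $(x_j,x_{j-1})$ onto $\Gamma_j$, and the two unbounded intervals onto the two lines.

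Put $t_0:=\ell+\log(1/b)$ and $w_0:=t_0+\ii m\pi/2$. The hypothesis on $s_j$ shows that $\Omega$ contains
$$\Omega':=\{t+\ii\theta:0<\theta<m\pi,\ |\theta-\tfrac{m\pi}2|<\tau(t-t_0)\}.$$
This is a half-strip with a pointed tip at $w_0$, of opening $\pi\rho$. It has full width for $t>t_1:=t_0+m\pi/(2\tau)$. Hence
$$F(\xi):=\varphi^{-1}(t_1+m\log\xi),\qquad\xi\in\HH,\ |\xi|>1,$$
extends by reflection to a univalent function on $|\xi|>1$ with $F(\infty)=\infty$. Composing $\varphi$ with an increasing real affine map, we arrange that $2F(\xi)=\xi+\sum_{n\ge1}b_n\xi^{-n}$. Since $F$ omits the points $x_j$, Theorem \ref{area} gives $|x_j|\le1$ and $\im F(3\ii)\ge1$.

Define $\sigma$ with these points, and $\zeta$ by \eqref{zeta}. Then $S=(-1)^js_j$ on $(x_j,x_{j-1})$ and $S=0$ outside $[x_m,x_0]$. By the definition of $\Omega$, $\im e^{-\varphi}$ is bounded and has boundary values $\pi S$ off a finite set. So it equals $\im\zeta$. Both $e^{-\varphi}$ and $\zeta$ vanish at $\infty$, whence $\zeta=e^{-\varphi}$. In particular $\zeta(F(\xi))=e^{-t_1}\xi^{-m}$, so that $\zeta(z)=O(|z|^{-m})$. By \eqref{series}, the moments of order less than $m$ vanish.

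The function $v:=\im\varphi^{-1}$ is positive and harmonic on $\Omega'$. It is at least $1$ at the point $w_0+m(\frac{\pi}{2\tau}+\log3)$, which corresponds to $\xi=3\ii$. The domain $(\Omega'-w_0)/m$ does not depend on $m$, so Harnack's inequality gives $v(w_0+m/2)\ge c$. The map $w\mapsto((w-w_0)/m)^\gamma$ takes $\Omega'\cap\{|w-w_0|<m\}$ onto the right half of the unit disc. This contains the disc with centre and radius $2^{-\gamma}$. Harnack's inequality in the latter disc, at the point $(2m)^{-\gamma}$, gives
$$v(w_0+\tfrac12)\ge\tfrac12m^{-\gamma}\,v(w_0+\tfrac m2)\ge cm^{-\gamma}.$$
Finally, \eqref{zeta} at $z_*:=\varphi^{-1}(w_0+\frac12)$ yields
$$\|S\|_1\ge|\zeta(z_*)|\,\im z_*=e^{-t_0-1/2}\,v(w_0+\tfrac12),$$
which is at least $cb\,m^{-\gamma}$. \hfill$\Box$

\medskip

The third shows that the atoms can be given exactly the sizes supplied by the kernel.

\medskip

\begin{lemma}\label{path} Let $n\ge1$, $m=8n-3$ and $b=(1-\alpha)\alpha^3$. The $s_j$ in Lemma \ref{comb} can be chosen so that the positive and the negative part of $\sigma$ each consist of two atoms of mass $\alpha^i$ for every $1\le i<2n$, and one atom of mass $\alpha^{2n}$.
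\end{lemma}

\medskip

\noindent\textit{Proof} Let $h_0,\dots,h_{m+1}$ be the walk on $\mathbb Z$ that starts at $2n+1$ and takes the unit steps
$$({-}{-}{+}{-})^n\,({+}{+}{-}{+})^{n-1}\,{+}{+},$$
where powers denote repetition. It reaches $1$ at time $4n$ and ends at $2n+1$. For $1\le j\le m$, we have $1\le h_j\le2n$ and
$$h_j\le\tfrac12|j-4n|+2\le\tfrac12|j-\tfrac m2|+3 .$$
The walk crosses the edge $\{i,i+1\}$ twice in each direction if $1\le i<2n$, and once in each direction if $i=2n$. Set
$$s_j:=\sum_{i=h_j}^{2n}(-1)^{i-h_j}\alpha^i .$$
Then $s_0=s_{m+1}=0$. Otherwise $s_j\ge(1-\alpha)\alpha^{h_j}\ge be^{-\ell|j-m/2|}$. If $\{h_j,h_{j+1}\}=\{i,i+1\}$, then $s_j+s_{j+1}=\alpha^i$. The sign of the corresponding atom is $(-1)^{j+1}=(-1)^{h_j}$, so crossings of an edge in opposite directions give atoms of opposite signs. \hfill$\Box$

\medskip

We can now prove the moment comparison theorem.

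\medskip

\begin{theorem}\label{moments} (a) If $\mu\in\cG(\BB)$ and $\nu\in\cP(\BB)$ are $k$-close, then $W_1(\mu,\nu)\le Ck^{-\gamma}$.

(b) If $k\ge2$ and $k\le N\le\infty$, there are $\mu,\nu\in\cM_N([-1,1])$ with the same first $k$ moments and $W_1(\mu,\nu)\ge ck^{-\gamma}$.
\end{theorem}

\medskip

\noindent\textit{Proof} (a) Put $\delta:=k^{-\gamma}$. For $|u|=1$, the images of $\mu,\nu$ under $\beta\mapsto u\cdot\beta$ satisfy the hypotheses of Corollary \ref{decay}. Let $\sigma_u$ be their difference, $\zeta$ its potential, and $P(x):=1/(\pi(1+x^2))$. Then $P_y*\sigma_u(x)=-\frac1\pi\partial_x\im\zeta(x+\ii y)$. The gradient estimate for harmonic functions, on a disc of radius $y/2$, gives
$$|P_y*\sigma_u|\le Cy^{-1}\exp(-cky^\rho),\qquad0<y\le\tfrac12 .$$
By Lemma \ref{Lone} in dimension one,
$$\|P_y*\sigma_u\|_1\le C\exp(-c(y/\delta)^\rho)\le C(\delta/y)^6 .$$
The Fourier transform of $P_y$ is $e^{-y|\cdot|}$. Taking $u=\omega/|\omega|$ and $y=1/(2+|\omega|)$, we find that
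$$|\widehat\sigma(\omega)|\le C\delta^6(2+|\omega|)^6,\qquad\omega\in\R^p .$$
Let $\phi$ be the standard Gaussian density on $\R^p$. Fourier inversion gives $|\phi_y*\sigma|\le Cy^{-p}(\delta/y)^6$ for $0<y\le1$. By Lemma \ref{Lone} again,
$$\|\phi_y*\sigma\|_1\le C\min(1,\delta^2/y^2).$$
Let $h$ be $1$-Lipschitz. Subtracting $h(0)$ and truncating outside $\BB$, we may assume that $|h|\le1$. We have
$$\phi_y*h-\phi_{2y}*h=\phi_y*(h-\phi_{\sqrt3y}*h),$$
and $|h-\phi_{\sqrt3y}*h|\le Cy$. Starting from $\phi_1*h$ and telescoping over $y=2^{-n}$, $n\ge1$, we get
$$\int h\,d\sigma\le C\sum_{n\ge0}2^{-n}\min(1,4^n\delta^2)\le C\delta .$$

(b) Take $\sigma$ from Lemmas \ref{comb} and \ref{path} with $n=\lfloor k/2\rfloor$, so that $2n\le N$ and $k<m\le4k$. Place the units $\pm1,\dots,\pm(2n-1)$ and $2n$ on the positive atoms of $\sigma$ to define $\mu$, and on the negative atoms to define $\nu$. In both networks, place all other units at $0$. Then $\mu-\nu=C_N(\alpha)\sigma$, and the claim follows. \hfill$\Box$

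\medskip

It remains to pass between moments and input-output maps.

\medskip

\begin{theorem}\label{main} There is $\epsilon_0>0$, independent of $N$, such that the following hold for $0<\epsilon<\epsilon_0$.

(a) If $1\le N\le\infty$, $\mu\in\cM_N(D)$, $\nu\in\cP(D)$ and $\|f_\mu-f_\nu\|\le\epsilon$, then
$$W_1(\mu,\nu)\le C(\log(1/\epsilon))^{-\gamma}.$$

(b) If $\log(1/\epsilon)\le N\le\infty$, there are $\mu,\nu\in\cM_N(D)$ with $\|f_\mu-f_\nu\|\le\epsilon$ and
$$W_1(\mu,\nu)\ge c(\log(1/\epsilon))^{-\gamma}.$$
\end{theorem}

\medskip

\noindent\textit{Proof} (a) By Theorem \ref{moments}(a), it suffices to show that $\mu,\nu$ are $k$-close for $k=\lfloor c\log(1/\epsilon)\rfloor$. Let $F:=f_\mu-f_\nu$. For each real unit vector $u$, the function $z\mapsto F(zu)$ is analytic and bounded by $2$ in $|z|<\pi/4$.

Shrink $r$ so that $r\sqrt p\le\pi/8$. On $[-r,r]^p$, $F$ is then within $2^{1-n}$ of its Taylor polynomial of degree $n$. Expansion in Legendre polynomials shows that the maximum modulus of this polynomial on the cube is at most $(n+1)^p$ times its root mean square there. With $n=\lceil\log_2(1/\epsilon)\rceil$, it follows that on the cube
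$$|F|\le C(n+1)^p(\epsilon+2^{-n})\le C\epsilon^{1/2}.$$
Apply the two constants theorem in the disc $|z|<\pi/4$ slit along $[-r,r]$. It gives $|F(zu)|\le C\epsilon^\kappa$ for $|z|\le\frac12$, where $\kappa>0$ depends only on $r$.

For odd $j$, the partial fraction expansion of $\tanh$ shows that its $j$th Taylor coefficient has modulus at least $(2/\pi)^{j+1}$. By Cauchy's estimate, $|M_j(u)|\le C4^j\epsilon^\kappa$ for odd $j$. Polarization costs a factor of at most $j^j/j!\le e^j$. So for odd $j$ and unit vectors $u_1,\dots,u_j$,
\begin{equation}
\Big|\int(u_1\cdot\beta)\cdots(u_j\cdot\beta)\,d\sigma\Big|\le C\,11^j\epsilon^\kappa. \label{odd}
\end{equation}
For the even moments, choose a unit vector $u_0$ and $a\in(0,1)$ with $v:=u_0\cdot\beta\in[a,1]$ on $D$. Then
$$1=\sum_{i\ge0}\binom{2i}{i}4^{-i}\,v(1-v^2)^i .$$
The first $n$ terms form an odd polynomial in $v$ of degree less than $2n$, whose coefficients have absolute sum at most $2^n$. The remainder is at most $a^{-2}(1-a^2)^n$. Multiplying by $(u\cdot\beta)^j$ and using \eqref{odd}, we get for even $j\le k$ and every $n\ge1$,
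$$|M_j(u)|\le C(1-a^2)^n+C\,2^n11^{k+2n}\epsilon^\kappa .$$
The same bound holds for odd $j\le k$ by \eqref{odd}. Take $n$ to be a large constant multiple of $k$, and then $k=\lfloor c\log(1/\epsilon)\rfloor$ with $c$ small. Both terms are then at most $e^{-k}/2$.

(b) Choose a nondegenerate segment $s\mapsto\beta^\circ+s\beta'$, $|s|\le1$, in $D$, so short that $|\beta'\cdot X|\le1/4$ a.s. Then $s\mapsto f_{\beta^\circ+s\beta'}(X)$ is analytic and bounded by $1$ for complex $|s|\le3$. On $[-1,1]$ it is therefore within $3^{-k}$ of a polynomial of degree $k$. Transfer the pair of Theorem \ref{moments}(b), with $k=\lfloor\log(1/\epsilon)\rfloor$, to this segment. Then $W_1(\mu,\nu)\ge c|\beta'|k^{-\gamma}$, while $\|f_\mu-f_\nu\|\le2\cdot3^{-k}\le\epsilon$ for small $\epsilon$. \hfill$\Box$

\section{The Least Mean Square criterion}

Let the true network be $\mu\in\cM_N(D)$, with parameters $\beta_i$. As in \cite{BP}, each unit is subject to its own noise. We observe $(X_t,Y_t)$, $1\le t\le n$, where
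$$Y_t=\sum_iK^\alpha_N(i)\big(f_{\beta_i}(X_t)+\xi^i_t\big)=:f_\mu(X_t)+\xi_t .$$
Here the $X_t$ are copies of $X$, the $\xi^i_t$ are standard Gaussian, and all are independent. Thus $\xi_t$ is Gaussian, with variance between $(\frac{1-\alpha}{1+\alpha})^2$ and $1$. The excess mean square error of a fitted network $\nu$ is $\|f_\nu-f_\mu\|^2$.

Let $\widehat\nu_n$ be a measurable minimizer of $\sum_t(Y_t-f_\nu(X_t))^2$ over $\nu\in\cP(D)$. This is a convex problem, and it requires no knowledge of $\alpha$ or $N$.

\medskip

\begin{corollary}\label{LMS} For large $n$ and $\log n\le N\le\infty$,
\begin{align*}
c(\log n)^{-\gamma}&\le\inf_{\widehat\mu}\sup_{\mu\in\cM_N(D)}E\big[W_1(\widehat\mu,\mu)\big]\\
&\le\sup_{\mu\in\cM_N(D)}E\big[W_1(\widehat\nu_n,\mu)\big]\le C(\log n)^{-\gamma},
\end{align*}
where the infimum is over all estimators.
\end{corollary}

\medskip

\noindent\textit{Proof} Take the pair of Theorem \ref{main}(b) with $\epsilon=1/n$. The Kullback--Leibler divergence between the two laws of the sample is at most $Cn\epsilon^2\to0$. Le Cam's two point bound \cite[Ch.~2]{Tsybakov} gives the first inequality.

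Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product and $F:=f_{\widehat\nu_n}-f_\mu$. Minimality gives $\langle F,F\rangle_n\le2\langle\xi,F\rangle_n$. Since $\widehat\nu_n-\mu$ has total variation at most $2$,
\begin{align*}
\|F\|^2\le{}&4\sup_\beta|\langle\xi,f_\beta\rangle_n|\\
&+4\sup_{\beta,\beta'}\big|\langle f_\beta,f_{\beta'}\rangle_n-E[f_\beta(X)f_{\beta'}(X)]\big| .
\end{align*}
Each supremum is that of an average of $n$ i.i.d.\ centred smooth random functions, whose derivatives of each order are bounded in mean square on a ball containing the parameter set. It is bounded by a constant times a Hilbert--Sobolev norm of high enough order, and hence has expectation at most $Cn^{-1/2}$. By Markov's inequality, $\|F\|\le n^{-1/8}$ except with probability $Cn^{-1/4}$. Now apply Theorem \ref{main}(a), and use $W_1\le2$ on the exceptional event. \hfill$\Box$

\medskip

Thus the excess test error decays polynomially in $n$, whereas no method learns the parameters faster than $(\log n)^{-\gamma}$ in the worst case. Theorem \ref{moments} also settles the corresponding problem for Gaussian mixtures, through the reduction to moments used in \cite{Wu}.

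\medskip

\begin{corollary} Given $n$ independent samples from $\mu*\mathcal N(0,1)$, the minimax expected $W_1$ error over $\mu\in\cG([-1,1])$ is of exact order $(\log\log n/\log n)^\gamma$. The same holds over $\mu\in\cM_\infty([-1,1])$.
\end{corollary}

\medskip

\noindent\textit{Proof} Let $H_j$ be the monic Hermite polynomials and $Z$ a sample. From $H_j(a+x)=\sum_i\binom ji a^{j-i}H_i(x)$, the mean of $H_j(Z)$ is the $j$th moment of $\mu$ and its variance is at most $4^jj!$. Let $k=\lfloor\log n/(4\log\log n)\rfloor$. By Chebyshev's inequality, the sample means of $H_1,\dots,H_k$ are all within $e^{-k}/2$ of the true moments, except with probability $O(n^{-1/2})$. Outside this event, a measure in $\cP([-1,1])$ whose moments are nearest to the sample means in the maximum norm is $k$-close to $\mu$. Theorem \ref{moments}(a) gives the upper bound.

For the lower bound, take the pair of Theorem \ref{moments}(b) with $k=\lceil3\log n/\log\log n\rceil$. The two mixture densities differ by $\phi\sum_{j>k}(H_j/j!)\int x^jd\sigma$. This has $L^1$ norm at most $2\sum_{j>k}(j!)^{-1/2}=o(1/n)$, so Le Cam's bound applies. \hfill$\Box$

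\section{Concluding remarks}

\begin{remark} Theorem \ref{moments}(a) extends to weights $\lambda_j\le Ae^{-\ell j}$, $A\ge1$, with the bound $CAk^{-\gamma}$. Indeed, with $\eta=e^{-\ell}/A$, it applies to $(1-\eta)\delta_0+\eta\mu$ and $(1-\eta)\delta_0+\eta\nu$. Since $\gamma\to\infty$ with $\ell$, weights that decay faster than every geometric sequence give an error that decays faster than every power of $k$. At the other extreme, $\gamma=1+\pi^{-2}\log(1/\alpha)+O((1-\alpha)^2)$ as $\alpha\uparrow1$. So in the limit taken in \cite{BP}, the exponent tends to the one for arbitrary mixtures. Our constants are not claimed to be uniform in this limit.
\end{remark}

\medskip

\begin{remark} Theorem \ref{main}(b) uses only that $f_\beta(X)$ has a uniformly bounded analytic extension along some segment in $D$. It therefore also holds for units with biases, and when each unit is itself a deep $\tanh$ network. Part (a) holds for any family for which an output error $\epsilon$ implies $k$-closeness with $k\ge c\log(1/\epsilon)$. We have verified this for $\tanh$ units without biases. The upper bound for units with trainable biases remains open.
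\end{remark}

\end{document}
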